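# Constructive Safety Control for Arbitrary Closed Unsafe Sets, with Order-Optimal Effort for Uncertain Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output safety of fully actuated uncertain cascade systems. The uncertainty bounds are known and uniform in the output, and the nominal controller is bounded and Lipschitz. Wu, Liu and Jiang obtained practical safety for smooth, pairwise disjoint unsafe sets. We show that a locally Lipschitz controller with the same nested structure avoids an arbitrary closed set exactly, from every initial state whose output is safe. The drift may grow at any rate in the other states. The nominal command is modified only within a prescribed distance $\epsilon$ of the unsafe set, and the tracking laws do not depend on that set. We also determine the order of the peak input for a chain of $m$ integrators with time-varying gain errors and a bounded disturbance, started with zero tracking error at distance at least $\epsilon$ from the unsafe set. For a fixed positive error level, the worst case over unsafe sets is $\epsilon^{1-m}\exp(\Theta(m^2))$. The lower bound holds for every causal controller, and the coefficient of $m^2$ is found, as a function of the error level, up to absolute constants.

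## I. Introduction

Control barrier functions enforce state constraints by modifying a nominal controller [1], and backstepping extends them to higher relative degree [2]. With several constraints and uncertain dynamics, the underlying optimization may be infeasible, or its solution may fail to be Lipschitz.

Wu, Liu and Jiang [3] treated this problem for cascade systems by reshaping the feasible set of a quadratically constrained program and applying a small-gain synthesis. Their main theorem [3, Theorem 3] has four restrictions.

- The unsafe sets are pairwise disjoint and are described by differentiable functions with nonvanishing gradients.
- Safety is practical, so a transient violation and a residual violation are allowed.
- The conditions on the tracking laws force the drift to grow at most linearly.
- Even for integrator chains, the gains must satisfy $K_i\ge k_1K_2\cdots K_{i-1}$, where $k_1$ is the Lipschitz constant of the first virtual law. Hence $K_i\ge k_1^{2^{i-2}}$.

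The revised version [4] admits general monotone drift bounds on a restricted set of initial states. It retains disjointness and practical safety, and its Remark 8 notes that its argument for strict safety does not readily extend to higher relative degree. Later work develops the reshaping technique [5] and small-gain theorems for safety [6].

Other approaches relax different requirements. Smooth minima combine overlapping constraints [7]. Mehdifar et al. [8] use them for unknown cascades with smooth time-varying constraints, in a design that uses the initial state. Lanza et al. [9] give model-free barrier functions of any order for a tube around a reference. The designs in [8], [9] need less knowledge of the plant than ours. Poisson safety functions [10] handle bounded free spaces with smooth boundary, but the gradient at the boundary depends on the domain. To our knowledge, these works give neither gain bounds that are uniform over all unsafe sets nor lower bounds on the effort of all controllers.

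This paper is organized as follows:

- Section III constructs a certificate for any closed set, with constants that depend only on the dimension and on $\epsilon$.
- Section IV gives a nested controller that removes the four restrictions above. When the gradients of the violated constraints are uniformly positively independent and a regularity condition holds, it also yields the ultimate bounds of [3] in finite time.
- Section V proves upper and lower bounds of matching order on the peak input for integrator chains with time-varying uncertainty.

Several ideas are borrowed. The nested structure and recursive gain assignment come from [11], [3], gradient repulsion from [12], and unbounded barriers in backstepping from [13]. The use of a refined grid to remove singular configurations is inspired by well-composed sets in digital topology [14]. The dyadic summation follows regularized distance functions [15], and the lower bound starts from Landau–Kolmogorov interpolation [16].

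## Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The map $\operatorname{sat}(y)=y/\max\{1,|y|\}$ is $1$-Lipschitz. For a locally Lipschitz map $\phi$, let
$$\operatorname{lip}\phi(x)=\limsup_{y\to x}\frac{|\phi(y)-\phi(x)|}{|y-x|}.$$
Solutions are maximal Carathéodory solutions and need not be unique.

We use the Efron–Stein inequality [17, Theorem 3.1] in the following form. If a random set $S\subseteq\{1,\dots,n\}$ contains each $l$ independently with probability $q_l$, then every real function $F$ satisfies
$$\operatorname{Var}F(S)\le\sum_l q_l(1-q_l)\,\mathbb E\big(F(S\cup\{l\})-F(S\setminus\{l\})\big)^2.\tag{1}$$

## II. Problem Formulation

Consider the plant
$$\dot x_i=f_i(t,z)+(g_i+\delta_i(t,z))x_{i+1},\qquad i=1,\dots,m,\tag{2}$$
where $m\ge2$, $z=[x_1;\dots;x_m]$, $x_{m+1}=u$, and $x_1\in\mathbb R^n$ is the output. The constant matrices $g_i$ are known and may be rectangular. The unknown maps $f_i,\delta_i$ are measurable in $t$ and continuous in $z$.

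The unsafe set is a closed set $\mathcal O\subsetneq\mathbb R^n$. Put $\mathcal X=\mathbb R^n\setminus\mathcal O$ and $d(x)=\operatorname{dist}(x,\mathcal O)$. For example, finitely many continuous constraints $V_j<v_j$ on $\mathbb R^n$ correspond to $\mathcal O=\bigcup_j\{V_j\ge v_j\}$.

**Assumption 1.** There are known constants $\underline g,\bar g,\bar\delta,\bar f_1$ and known continuous nondecreasing functions $\bar f_2,\dots,\bar f_m$ such that, whenever $x_1\in\mathcal X$,
$$g_ig_i^T\succeq\underline g^2I,\qquad |g_i|\le\bar g,\qquad|\delta_i|\le\bar\delta<\underline g,$$
$$|f_1|\le\bar f_1,\qquad |f_i|\le\bar f_i(\max\{|x_2|,\dots,|x_i|\})\quad(i\ge2).$$

**Assumption 2.** The nominal controller $\rho_0(x_1)$, which is a command for $x_2$, is $L_0$-Lipschitz and satisfies $|\rho_0|\le\bar\rho_0$.

Theorem 3 of [3] also requires $\bar\delta<\underline g$ and drift bounds that are uniform in $x_1$, and its proof uses both properties of $\rho_0$.

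We seek a controller with the structure used in [3]:
$$x_2^*=\rho_1(x_1),\qquad x_{i+1}^*=\rho_i(\tilde x_i),\quad \tilde x_i=x_i-x_i^*\quad(2\le i\le m),\qquad u=x_{m+1}^*.\tag{3}$$
The objective is that $x_1(0)\in\mathcal X$ implies $x_1(t)\in\mathcal X$ for all $t\ge0$, whatever the other initial states are. In addition, $\rho_1$ should equal $\rho_0$ on $\{d\ge\epsilon\}$.

Throughout, put
$$\mu=1-\bar\delta/\underline g,\qquad G=\bar g+\bar\delta,\qquad g_i^\dagger=g_i^T(g_ig_i^T)^{-1},\qquad E_i=(g_i+\delta_i)g_i^\dagger.$$
Since $|g_i^\dagger|\le1/\underline g$, we have $|E_i-I|\le1-\mu$. Therefore
$$y^TE_iy\ge\mu|y|^2,\qquad|E_i|\le2.\tag{4}$$

## III. Design Ingredient: A Certificate for Any Closed Set

### A. Certificates with Uniform Constants

**Definition 1.** Let $\gamma>0$, and let $H:[1,\infty)\to(0,\infty)$ be continuous and nondecreasing. A function $W:\mathcal X\to\mathbb R_+$ with locally Lipschitz gradient is a *certificate with data $(\gamma,H)$* if:

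1. for each $s\ge1$, the set $\{W\le s\}$ is closed in $\mathbb R^n$;
2. for each $s\ge1$, $|\nabla W|+\gamma^{-1}\operatorname{lip}\nabla W\le H(s)$ on $\{W\le s\}$;
3. $|\nabla W|\ge\gamma$ wherever $W$ is an odd integer.

Sard's theorem provides regular levels of a smoothed distance function, but no gradient bound independent of $\mathcal O$. The next result provides such a bound.

**Theorem 1.** For every nonempty closed $\mathcal O\subsetneq\mathbb R^n$ and every $\epsilon>0$, there is a certificate with data
$$\gamma=8\pi/\epsilon,\qquad H(s)=63\cdot5^{s-1}n/\epsilon,$$
such that $W=0$ on $\{d\ge\epsilon\}$ and $W\ge2$ on $\{0<d\le\epsilon/2\}$.

The proof is given in Section III-B. It rests on an interpolation of an occupancy grid. For $\mathcal C\subseteq\mathbb R^n$, let $P$ be the union of the closed unit cubes of the integer grid that meet $\mathcal C$. Let $\varphi(y)=\cos^2(\pi y)$ for $|y|\le1/2$, and $\varphi(y)=0$ otherwise. Define
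$$b(x)=\sum_{\zeta\in P\cap(\frac12\mathbb Z)^n}\ \prod_{l=1}^n\varphi([x]_l-[\zeta]_l).\tag{5}$$
At most $2^n$ terms are nonzero at any point.

**Lemma 1.** The function $b:\mathbb R^n\to[0,1]$ is continuously differentiable, and:

1. $b=1$ on $\mathcal C$, and $b(x)=0$ if $\operatorname{dist}(x,\mathcal C)>\frac32\sqrt n$;
2. $|\nabla b|\ge4\pi\,b(1-b)/\sqrt n$;
3. $|\nabla b|\le\pi$, and $\nabla b$ is $3\pi^2$-Lipschitz.

*Proof.* Since $\varphi$ is $C^1$, so is $b$. After an integer translation and coordinate reflections, we may assume $x\in[0,\frac12]^n$.

Let $\mathbf 1_S$ be the indicator vector of $S\subseteq\{1,\dots,n\}$, and let $\mathcal F=\{S:\frac12\mathbf 1_S\in P\}$. Then (5) reads
$$b(x)=\Pr(S\in\mathcal F),$$
where $S$ contains each $l$ independently with probability $q_l=\sin^2(\pi[x]_l)$.

A grid cube containing $\frac12\mathbf 1_S$ has $l$-th factor $[0,1]$ for $l\in S$, and its other factors contain $0$. It therefore contains $\frac12\mathbf 1_{S'}$ for every $S'\subseteq S$. Thus $\mathcal F$ is closed under taking subsets.

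*Property 1.* If $x\in P$, the same reasoning shows that $\{l:[x]_l>0\}\in\mathcal F$. The random set is almost surely a subset of this set, so $b(x)=1$. If $b(x)>0$, then $\emptyset\in\mathcal F$, that is, $0\in P$. Hence $\operatorname{dist}(x,\mathcal C)\le\frac12\sqrt n+\sqrt n$.

*Property 2.* Let $I_l=\Pr(S\setminus\{l\}\in\mathcal F,\ S\cup\{l\}\notin\mathcal F)$. Because $\mathcal F$ is closed under taking subsets, $\partial b/\partial q_l=-I_l$. Hence $|\partial_lb|=2\pi\sqrt{q_l(1-q_l)}\,I_l$. Applying (1) to the indicator of $\mathcal F$ gives
$$b(1-b)\le\sum_lq_l(1-q_l)I_l\le\frac1{4\pi}\sum_l|\partial_lb|\le\frac{\sqrt n}{4\pi}|\nabla b|.$$

*Property 3.* Let $\psi=\bigotimes_l(\cos\pi[x]_l,\sin\pi[x]_l)$, a unit vector in $\mathbb R^{2^n}$. Then $b=\frac12+\frac12\psi^TR\psi$ for a constant diagonal matrix $R$ with entries $\pm1$.

Let $\psi_J$ be obtained by replacing the factors with $l\in J$ by $(-\sin\pi[x]_l,\cos\pi[x]_l)$. These vectors are orthonormal. The derivatives of $\psi$ along a unit vector $y$ are
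$$\psi'=\pi\sum_l[y]_l\psi_{\{l\}},\qquad\psi''=-\pi^2\psi+2\pi^2\sum_{l<l'}[y]_l[y]_{l'}\psi_{\{l,l'\}}.$$
So $|\psi'|=\pi$ and $|\psi''|\le\sqrt3\pi^2$. It follows that $|b'|\le\pi$ and $|b''|\le(1+\sqrt3)\pi^2<3\pi^2$ on each cube of the half-integer grid. Since $\nabla b$ is continuous, the Lipschitz bound holds globally. ∎

### B. Proof of Theorem 1

For $k\ge0$, put $\epsilon_k=2^{-k}\epsilon$ and $h_k=\epsilon_k/(4\sqrt n)$. Let $b_k$ be the function of Lemma 1 for the set $\{d\le\epsilon_{k+1}\}$ on the grid of spacing $h_k$. Then $b_k=1$ on $\{d\le\epsilon_{k+1}\}$ and $b_k=0$ on $\{d>\frac78\epsilon_k\}$. Define
$$W=2\sum_{k\ge0}b_k.$$
The sum is locally finite on $\mathcal X$. We have $W=0$ on $\{d\ge\epsilon\}$ and $W\ge2k$ on $\{0<d\le\epsilon_k\}$.

If $W(x)\le s$ and $k>s/2$, then $d(x)>\epsilon_k$. Hence $\{W\le s\}$ is closed in $\mathbb R^n$, and only the terms with $k\le s/2$ contribute near its points. On that set, Lemma 1 gives
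$$|\nabla W|+\frac{\operatorname{lip}\nabla W}{\gamma}\le\sum_{k\le s/2}\Big(\frac{2\pi}{h_k}+\frac{6\pi^2}{\gamma h_k^2}\Big)\le\frac{20\pi n}{\epsilon}\sum_{k\le s/2}4^k\le H(s).$$

On the shell $\{\epsilon_{k+1}\le d\le\epsilon_k\}$ we have $W=2k+2b_k$. Thus $W(x)=2k+1$ forces $b_k(x)=1/2$. Every other $b_j$ equals $0$ or $1$ at $x$, so its gradient vanishes there. Consequently,
$$|\nabla W(x)|=2|\nabla b_k(x)|\ge\frac{2\pi}{\sqrt n\,h_k}\ge\gamma.\qquad∎$$

## IV. Constructive Safety Control of Plants in the Cascade Form

Fix a certificate $W$ with data $(\gamma,H)$ and a tracking tolerance $r>0$. The design produces continuous, strictly increasing, unbounded functions $r_2,\dots,r_m$ on $[1,\infty)$. They define the sets
$$\mathcal B_s=\{z:\ x_1\in\mathcal X,\ W(x_1)\le s,\ |\tilde x_i|\le r_i(s)\text{ for }2\le i\le m\},\qquad s\ge1.$$
The union of these sets is $\{z:x_1\in\mathcal X\}$. All estimates of time derivatives below hold almost everywhere.

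### A. Initial Step: The $x_1$-Subsystem

Define $a_1(s)=\frac2\mu(\bar f_1+G\bar\rho_0+Grs)$ for $s\ge0$, and
$$\rho_1=\rho_0-a_1(W)\,g_1^\dagger\operatorname{sat}(\nabla W/\gamma).\tag{6}$$
For $s\ge1$, put
$$r_2(s)=rs,\qquad X_2=2a_1/\underline g,\qquad D_2=3a_1(L_0+a_1H/\underline g).$$

**Proposition 1.** If $W(x_1)\le s$ and $|\tilde x_2|\le r_2(s)$, then $|x_2|\le X_2(s)$, $|\dot x_2^*|\le D_2(s)$, and
$$\dot W\le\mu|\nabla W|\Big(\tfrac12a_1(s)-a_1(W)\min\{1,|\nabla W|/\gamma\}\Big).\tag{7}$$

*Proof.* We have
$$\dot x_1=\big[f_1+(g_1+\delta_1)(\rho_0+\tilde x_2)\big]-a_1(W)E_1\operatorname{sat}(\nabla W/\gamma).$$
The bracket has norm at most $\mu a_1(s)/2$. With (4), this gives (7) and $|\dot x_1|\le3a_1(s)$.

The slope of $a_1$ is $2Gr/\mu\le a_1(s)$, so $\operatorname{lip}\rho_1\le L_0+a_1(s)H(s)/\underline g$. This gives the bound on $\dot x_2^*$. Finally, $|x_2|\le\bar\rho_0+a_1(s)/\underline g+rs\le X_2(s)$. ∎

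### B. Recursive Steps: The $x_i$-Subsystems ($i=2,\dots,m$)

Suppose that $r_i$ and the positive, continuous, nondecreasing functions $X_i,D_i$ have been defined. Put
$$F_i=\bar f_i\circ X_i+D_i,\qquad K_i=\frac{4F_i(1)}{\mu r_i(1)}.$$
Choose a convex $C^1$ function $\kappa_i:\mathbb R_+\to\mathbb R_+$ such that
$$\kappa_i(y)=K_iy\ \text{ on }[0,r_i(1)],\qquad a_i(s):=\kappa_i(r_i(s))\ge\frac{3F_i(s)}\mu\ \text{ for }s\ge1.\tag{8}$$
Such a function exists. The linear function $K_iy$ satisfies the inequality strictly at $s=1$, hence on an interval $[1,s_0]$ with $s_0>1$. It then suffices to let $\kappa_i'$ increase fast enough beyond $r_i(1)$.

Define $\rho_i(0)=0$ and
$$\rho_i(\tilde x_i)=-\kappa_i(|\tilde x_i|)\,g_i^\dagger\frac{\tilde x_i}{|\tilde x_i|}.\tag{9}$$
For the next step, put
$$r_{i+1}=\frac{\mu a_i}{3G},\qquad X_{i+1}=\max\Big\{X_i,\frac{2a_i}{\underline g}\Big\},\qquad D_{i+1}=\frac{3a_i\,(\kappa_i'\circ r_i)}{\underline g}.\tag{10}$$

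**Proposition 2.** On $\mathcal B_s$ we have $|u|\le a_m(s)/\underline g$. For $2\le i\le m$, we also have $|x_i|\le X_i(s)$, $|\dot x_i^*|\le D_i(s)$, and
$$\frac{d}{dt}|\tilde x_i|\le-\mu\kappa_i(|\tilde x_i|)+\tfrac23\mu a_i(s)\qquad\text{whenever }\tilde x_i\ne0.\tag{11}$$

*Proof.* Proposition 1 gives the bounds on $x_2$ and $\dot x_2^*$. Assume the corresponding bounds up to index $i$. With $\tilde x_{m+1}=0$,
$$\dot{\tilde x}_i=(g_i+\delta_i)\rho_i(\tilde x_i)+\big[f_i-\dot x_i^*+(g_i+\delta_i)\tilde x_{i+1}\big].$$
The bracket has norm at most $F_i(s)+Gr_{i+1}(s)\le\frac23\mu a_i(s)$. By (4), this proves (11) and $|\dot{\tilde x}_i|\le3a_i(s)$.

The Jacobian of $y\mapsto\kappa_i(|y|)y/|y|$ is symmetric, with eigenvalues among $\kappa_i'(|y|)$ and $\kappa_i(|y|)/|y|$. By convexity, its norm is at most $\kappa_i'(r_i(s))$ for $|y|\le r_i(s)$. Hence $|\dot x_{i+1}^*|\le D_{i+1}(s)$.

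Finally, $|x_{i+1}^*|\le a_i(s)/\underline g$, so $|x_{i+1}|\le a_i(s)/\underline g+r_{i+1}(s)\le X_{i+1}(s)$. ∎

### C. Main Result

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $W$ be a certificate. The controller (3), (6), (9) is locally Lipschitz on $\{z:x_1\in\mathcal X\}$, and $\rho_1=\rho_0$ on $\{W=0\}$. It has the following properties.

1. *Safety.* Every solution with $x_1(0)\in\mathcal X$ exists for all $t\ge0$ and satisfies $x_1(t)\in\mathcal X$. The signals $W(x_1),x_2,\dots,x_m,u$ are bounded. Each $\mathcal B_s$ with $s$ an odd integer is forward invariant.
2. *Convergence.* For each $S\ge1$ there is $T_S<\infty$ with the following property. If $z(0)\in\mathcal B_S$, and $|\nabla W|\ge\gamma$ at every point of the trajectory where $W\ge1$, then $z(t)\in\mathcal B_S$ for $t\ge0$ and $z(t)\in\mathcal B_1$ for $t\ge T_S$.

By Theorem 1, this applies to every nonempty closed $\mathcal O\subsetneq\mathbb R^n$, with $\rho_1=\rho_0$ on $\{d\ge\epsilon\}$. For the certificate of Theorem 1, the following also hold.

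3. *Uniformity.* The laws $\rho_2,\dots,\rho_m$ and the bounds in Proposition 2 do not depend on $\mathcal O$.
4. *Gains.* On $\mathcal B_1$ we have $d(x_1)>\epsilon/2$, $|\tilde x_2|\le r$, and $\rho_i(\tilde x_i)=-K_ig_i^\dagger\tilde x_i$. If the $\bar f_i$ grow at most affinely, then, as $\epsilon\to0$ with the other data fixed, $K_i=O(1/\epsilon)$ and $|u|=O(\epsilon^{1-m})$ on $\mathcal B_1$. If $\bar f_i=0$ for $i\ge3$, then
$$K_i=\Lambda^{i-2}K_2,\qquad\Lambda=\frac{36G}{\mu^2\underline g}.$$

The proof is given in Section IV-D. Property 2 needs some hypothesis, because a connected component of $\mathcal X$ may contain no point with $W\le1$. The next corollary verifies the hypothesis for constraints of the type studied in [3].

**Corollary 1.** Let Assumptions 1 and 2 hold. For $j=1,\dots,n_c$, let $V_j:\mathcal X\to[0,\bar v_j)$ have a locally Lipschitz gradient, and let $0<v_j<c_j<\bar v_j\le\infty$. Suppose that:

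- **(a)** for all $s_j<\bar v_j$, the set $\{x\in\mathcal X:V_j(x)\le s_j\text{ for all }j\}$ is closed in $\mathbb R^n$, and all $|\nabla V_j|$ and $\operatorname{lip}\nabla V_j$ are bounded on it;
- **(b)** there is $\eta>0$ such that $|\sum_j\lambda_j\nabla V_j(x)|\ge\eta\sum_j\lambda_j$ for all $x\in\mathcal X$ and $\lambda_j\ge0$, where both sums run over $\{j:V_j(x)\ge v_j\}$.

Then some locally Lipschitz controller (3), with $\rho_1=\rho_0$ wherever all $V_j\le v_j$, keeps $x_1$ in $\mathcal X$ for all $t\ge0$ whenever $x_1(0)\in\mathcal X$. Every such solution eventually satisfies $V_j(x_1)\le c_j$ for all $j$ and $|x_i|\le X_i(1)$ for $i\ge2$. The time needed is bounded uniformly over each $\mathcal B_S$.

*Proof.* Choose convex $C^2$ functions $\phi_j$ on $[0,\bar v_j)$ that vanish on $[0,v_j]$, satisfy $\phi_j(c_j)=1$, and tend to infinity at $\bar v_j$. Let $W=\sum_j\phi_j(V_j)$.

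If $W\ge1$, then $\phi_j(V_j)\ge1/n_c$ for some $j$, and convexity gives $\phi_j'(V_j)\ge1/(n_c(c_j-v_j))$. By (b),
$$|\nabla W|\ge\gamma:=\frac{\eta}{n_c\max_j(c_j-v_j)}\qquad\text{on }\{W\ge1\}.$$
Together with (a), this shows that $W$ is a certificate. Properties 1 and 2 of Theorem 2 apply to every solution, and $W\le1$ implies $V_j\le c_j$. ∎

**Remark 1.** The disjointness and gradient assumptions of [3] imply (b), since each sum then has at most one term. Condition (a) is not literally assumed in [3]. It takes the place of the Lipschitz conditions on the constraint data there, and it holds in the VTOL example of that paper.

**Example 1.** Let $\mathcal X=\mathbb R^2$, $g_1=I$, $v_1=v_2=1$, and
$$V_{1,2}(x)=\exp([x]_1\sin\vartheta\pm[x]_2\cos\vartheta),\qquad0<\sin\vartheta\le\bar\delta.$$
Where both constraints are violated, adding the two inequalities of the program in [3] gives $[x_2^*]_1\sin\vartheta+\bar\delta|x_2^*|<0$. That program is therefore infeasible. Corollary 1 applies with $\eta=\sin\vartheta$.

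### D. Proof of Theorem 2

Local Lipschitz continuity follows from (6), (8) and (9). Since $W\ge0$, its gradient vanishes on $\{W=0\}$, so $\rho_1=\rho_0$ there.

Fix $S\ge1$. Choose $\Delta>0$ such that $a_i(s+\Delta)\le\frac54a_i(s)$ for all $s\in[1,S]$ and $1\le i\le m$. For such $s$, the estimates (7) and (11) give, on $\mathcal B_{s+\Delta}$,
$$|\tilde x_i|\ge r_i(s)\ \Rightarrow\ \frac d{dt}|\tilde x_i|\le-\tfrac16\mu a_i(1),\tag{12}$$
$$W\ge s\ \Rightarrow\ \dot W\le\mu a_1(s)|\nabla W|\Big(\tfrac58-\min\{1,|\nabla W|/\gamma\}\Big).\tag{13}$$

Suppose $z(t_0)\in\mathcal B_s$. The solution remains in $\mathcal B_{s+\Delta}$ for a short time, during which (12) prevents $|\tilde x_i|$ from exceeding $r_i(s)$. If $W<s$ at $t_0$, this persists for a short time. If $W=s$ and $|\nabla W|\ge\gamma$ at $t_0$, the right-hand side of (13) is negative for a short time, so $W$ cannot exceed $s$.

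Since $\mathcal B_s$ is closed and $S$ is arbitrary, we obtain the following for every $s\ge1$.

> (∗) A solution can leave $\mathcal B_s$ only at a point where $W=s$ and $|\nabla W|<\gamma$.

*1) Property 1.* By (∗) and Definition 1, $\mathcal B_s$ is forward invariant for odd $s$. Every initial state with $x_1(0)\in\mathcal X$ lies in such a set. On it, $\dot x_1,x_2,\dots,x_m$ and $u$ are bounded. On bounded time intervals the solution thus stays in a compact subset of $\{z:x_1\in\mathcal X\}$, so it exists for all $t\ge0$.

*2) Property 2.* By (∗), the solution never leaves a set $\mathcal B_s$ that it has entered. Suppose that it lies in $\mathcal B_{s+\Delta}$ with $1\le s\le S$. Then $W$ decreases at rate at least $\frac38\mu\gamma a_1(1)$ while $W\ge s$, and the errors obey (12). So the solution enters $\mathcal B_s$ within a time depending only on $S$. At most $\lceil(S-1)/\Delta\rceil$ such steps lead to $\mathcal B_1$.

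*3) Property 3.* The recursion uses $W$ only through $H$, which Theorem 1 gives independently of $\mathcal O$.

*4) Property 4.* The first assertion follows from Theorem 1 and (8). Evaluate all functions at $s=1$. Then $a_2=K_2r$, and (10) gives, for $2\le i<m$,
$$K_{i+1}=\Lambda K_i+\frac{12G\,\bar f_{i+1}(X_{i+1})}{\mu^2a_i},\qquad a_{i+1}=\frac{\mu K_{i+1}}{3G}a_i.\tag{14}$$
This proves the last assertion.

The numbers $a_1$ and $X_2$ do not depend on $\epsilon$, and $K_2=\Theta(1/\epsilon)$. For small $\epsilon$, (14) gives $a_1\le\dots\le a_m$, so $X_{i+1}=2a_i/\underline g$. Under affine growth, $K_{i+1}=\Lambda K_i+O(1)$. Hence $K_i=O(1/\epsilon)$ and $a_m=O(\epsilon^{1-m})$. ∎

## V. Optimal Order of the Control Effort

### A. Matching Bounds for Uncertain Integrator Chains

Consider the following special case of (2), with all $x_i\in\mathbb R^n$:
$$g_i=I,\qquad|\delta_i|\le\bar\delta\in(0,1),\qquad|f_1|\le\nu,\qquad f_2=\dots=f_m=0.\tag{15}$$
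A *scenario* is a choice of $f_1,\delta_1,\dots,\delta_m$ as piecewise constant functions of time satisfying (15). A *causal controller* assigns a measurable input to each scenario, so that scenarios agreeing on $[0,t)$ receive inputs agreeing on $[0,t)$. This includes dynamic, adaptive and discontinuous feedback with unique closed-loop solutions.

Define
$$\chi=\begin{cases}1/\ln(1/\bar\delta),&\bar\delta\le1/2,\\ \ln\big(1/(1-\bar\delta)\big),&\bar\delta>1/2.\end{cases}$$

**Theorem 3.** There are absolute constants $c,C>0$, and a constant $A$ depending only on $\bar\delta$, such that the following hold for (15), for all $m\ge2$, $n\ge1$ and $\epsilon,\nu>0$.

1. Let $\mathcal O\subsetneq\mathbb R^n$ be nonempty and closed, and let Assumption 2 hold with $\bar\rho_0\le\nu$ and $L_0\le\nu/\epsilon$. There is a locally Lipschitz controller (3), with $\rho_1=\rho_0$ on $\{d\ge\epsilon\}$, such that every solution with
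$$d(x_1(0))\ge\epsilon,\qquad x_2(0)=\rho_0(x_1(0)),\qquad x_3(0)=\dots=x_m(0)=0$$
satisfies, for all $t\ge0$, $d(x_1)>\epsilon/2$ and
$$|u|\le\nu\,(n\nu/\epsilon)^{m-1}\exp(C\chi m^2+Am).$$
2. Let $\mathcal O=\{x:|[x]_1|\ge\epsilon\}$ and $z(0)=0$. If a causal controller ensures $x_1(t)\notin\mathcal O$ and $|u(t)|\le U$ for all scenarios and all $t\ge0$, then
$$U\ge\nu\,(\nu/\epsilon)^{m-1}\exp(c\chi m^2-Am).$$

The situation in property 2 is an instance of that in property 1, with $\rho_0=0$. Thus no closed set requires a higher order of effort than a straight corridor.

**Remark 2.** The term in $m^2$ is caused by the gain uncertainty. Suppose $\bar\delta=0$ and $z(0)=0$, and place all poles at $-\lambda$, with $\lambda=2m\nu/\epsilon$. The transfer function from $f_1$ to $x_2$ is then $-\lambda^m/(s+\lambda)^m$. The impulse responses from $f_1$ to $x_1$ and to $u$ have $L^1$ norms $m/\lambda$ and at most $(2\lambda)^{m-1}$, respectively. So $|x_1|\le\epsilon/2$ and $|u|\le\nu(4m\nu/\epsilon)^{m-1}$.

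### B. Proof of Theorem 3, Property 1

Use the certificate of Theorem 1 and the law (6), with $r=\nu$. Then $D_2(1)\le A_0n\nu^2/\epsilon$, where $A_0$ depends only on $\bar\delta$.

*Case 1: $\bar\delta\ge e^{-8}$.* Use the controller of Theorem 2. All tracking errors vanish initially, so the solution stays in $\mathcal B_1$. By (14),
$$|u|\le a_m(1)\le\nu K_2^{m-1}\Lambda^{m^2/2},\qquad K_2=\frac{4D_2(1)}{\mu\nu}.$$
In this range, $\ln\Lambda\le\ln(72/\mu^2)$ is at most an absolute multiple of $\chi$. The bound follows.

*Case 2: $\bar\delta<e^{-8}$.* We use linear tracking laws with closely spaced poles. Put
$$\sigma=8\chi<1,\qquad\theta=e^{-\sigma},\qquad\omega=\frac{3D_2(1)}{(1-\theta)\nu},$$
$$\lambda_j=\omega\theta^{-2(j-1)},\qquad\Pi_j=\prod_{l<j}\lambda_l,\qquad R_j=\nu\theta^{j-1}\Pi_j.$$
Let $y_1=\tilde x_2$ and $y_l=x_{l+1}$ for $2\le l\le m$, so that $y_m=u$. For $1\le j\le m$, write
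$$\prod_{l<j}(\zeta+\lambda_l)=\sum_{l\le j}c_{jl}\zeta^{l-1},\qquad\tilde y_j=\sum_{l\le j}c_{jl}y_l.$$
The laws $\rho_i(\tilde x_i)=-(c_{m,i-1}/c_{m,i})\tilde x_i$ give $u=-\sum_{l<m}c_{ml}y_l$, that is, $\tilde y_m=0$. For $j<m$, differentiation yields
$$\dot{\tilde y}_j=-\lambda_j\tilde y_j+\tilde y_{j+1}-\Pi_j\dot x_2^*+\sum_{l\le j}c_{jl}\delta_{l+1}y_{l+1}.\tag{16}$$

The coefficient $c_{jl}$ is the elementary symmetric polynomial of degree $j-l$ in $\lambda_1,\dots,\lambda_{j-1}$. By Newton's interpolation formula,
$$y_l=\sum_{j\le l}(-1)^{l-j}h_{lj}\tilde y_j,$$
where $h_{lj}$ is the complete homogeneous symmetric polynomial of degree $l-j$ in $\lambda_1,\dots,\lambda_j$.

In either polynomial, the downward shifts of the indices relative to the largest monomial form an integer partition. Distinct monomials give distinct partitions, and a partition of $N$ contributes the factor $\theta^{2N}$. Let $\Phi=\prod_{k\ge1}(1-\theta^{2k})^{-1}$ be the corresponding generating function. Then
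$$c_{jl}\le\Phi\,\Pi_j/\Pi_l,\qquad h_{lj}\le\Phi\lambda_j^{l-j}.$$

Consider the set $\mathcal S=\{W\le1,\ |\tilde y_j|\le R_j\text{ for }j<m\}$, which contains the initial state. Since $k^2-2k\ge k-2$ for integers $k$, on $\mathcal S$ we have
$$|y_l|\le\Phi R_l\sum_{k\ge0}\theta^{k^2-2k}\le\Psi R_l,\qquad\Psi=\frac{\Phi}{\theta^2(1-\theta)}.\tag{17}$$
Consequently,
$$\sum_{l\le j}c_{jl}|y_{l+1}|\le\Phi\Psi\nu\Pi_j\sum_{l\le j}\theta^l\lambda_l\le\frac{\Phi\Psi}{1-\theta}\lambda_jR_j.$$

Comparison with an integral gives $\ln\Phi\le\pi^2/(12\sigma)$. Also, $(1-\theta)^{-1}\le1+1/\sigma\le e^{1/\sigma}$. Therefore
$$\ln\frac{3\Phi\Psi}{(1-\theta)^2}\le\ln3+\frac{\pi^2}{6\sigma}+2\sigma+\frac3\sigma\le\frac8\sigma=\ln\frac1{\bar\delta}.$$
So the last term of (16) has norm at most $\frac13(1-\theta)\lambda_jR_j$. By Proposition 1 and the choice of $\omega$, the same bound holds for $\Pi_j\dot x_2^*$. Moreover, $|\tilde y_{j+1}|\le R_{j+1}=\theta\lambda_jR_j$.

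At points of $\mathcal S$ with $|\tilde y_j|=R_j$, it follows that
$$\frac d{dt}|\tilde y_j|\le-\tfrac13(1-\theta)\lambda_jR_j.$$
At points of $\mathcal S$ with $W=1$, (7) gives $\dot W\le-\frac12\mu\gamma a_1(1)$. The corresponding estimates on $\{W\le s,\ |\tilde y_j|\le sR_j\}$ are continuous in $s$. The argument that proved (∗) therefore shows that $\mathcal S$ is forward invariant, and solutions in it exist for all time as before.

Finally, (17) gives $|u|\le\Psi R_m\le\Psi\nu\omega^{m-1}e^{8\chi m^2}$, which has the required form. ∎

### C. Proof of Theorem 3, Property 2

By scaling time and the states, assume $\epsilon=\nu=1$. Restrict attention to scenarios with $f_1=[w;0;\dots;0]$ and $\delta_i=\beta_iI$. The coordinates $\xi_i=[x_i]_1$ satisfy
$$\dot\xi_1=w+(1+\beta_1)\xi_2,\qquad\dot\xi_i=(1+\beta_i)\xi_{i+1}\quad(2\le i\le m).$$
For $i\le m$, let $M_i$ be the supremum of $|\xi_i(t)|$ over these scenarios and all $t\ge0$. Put $M_{m+1}=U$. Safety gives $M_1\le1$.

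By causality, a scenario can be changed from any time $t_0$ on without changing the state at $t_0$. The bounds $M_i$ hold for every such continuation.

*1) Interpolation.* There are nondecreasing constants $C_N\ge1$, depending only on $N$, such that
$$M_k\le C_{l-i}\big(M_iT^{i-k}+M_lT^{l-k}\big)\qquad(1\le i<k<l\le m+1,\ T>0).\tag{18}$$
To see this, set all uncertainties to zero after $t_0$. The Taylor polynomial $\sum_{j<l-i}\xi_{i+j}(t_0)t^j/j!$ is then bounded on $[0,T]$ by $M_i+M_lT^{l-i}$. Equivalence of norms on polynomials of fixed degree gives (18). In particular, all $M_k$ are finite.

The constant scenario $w=1$, $\beta_i=0$ gives $M_2\ge1$. It also gives $1\ge\xi_1(2)\ge2-2^mU/m!$, so
$$U\ge m!\,2^{-m}\ge1/2.\tag{19}$$

*2) The sequence $M_k$ cannot be nearly geometric.* Choose $\ell$ and $\alpha$ as follows.

- If $\bar\delta>15/16$, put $\ell=2$ and $\alpha=\frac14\ln\frac1{1-\bar\delta}$.
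- Otherwise, put $p=\lceil\ln(8/\bar\delta)\rceil$, $\ell=70p$ and $\alpha=1/\ell$.

In both cases $\alpha\ge c\chi$ for an absolute constant $c>0$.

**Lemma 2.** There is no $k$ with $\ell<k\le m+1-\ell$ and $M_k>0$ such that, for some $\omega>0$,
$$M_{k+j}\le M_k\,\omega^je^{\alpha j^2}\qquad\text{for all }|j|\le\ell.\tag{20}$$

*Proof.* Suppose that (20) holds. Replacing $\xi_{k+j}(t)$ by $\xi_{k+j}(t/\omega)/(M_k\omega^j)$, we may assume $M_k=\omega=1$.

Choose a scenario and a time at which $|\xi_k|=y$ is close to $1$, and call that time $0$. All continuations below have $w=0$, so we may assume $\xi_k(0)=y>0$. Coefficients $\beta_i$ that are not specified are zero.

Suppose first that $\bar\delta>15/16$. Continue with $\beta_k=-\bar\delta$. Then $\xi_k(t)\ge y-(1-\bar\delta)e^\alpha t$, so $\xi_{k-1}$ increases by at least $y^2/(2(1-\bar\delta)e^\alpha)$. This increase is at most $2e^\alpha$. Letting $y\to1$ gives the contradiction
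$$1\le4(1-\bar\delta)e^{2\alpha}=4\sqrt{1-\bar\delta}<1.$$

Now suppose that $\bar\delta\le15/16$. Compare two continuations. The first has no uncertainty and yields $\xi$. The second has $\beta_{k-1}=\bar\delta$ on $[0,\tau]$ only, where $\tau=ye^{-\alpha}\le1$, and yields $\hat\xi$.

In both continuations, levels $k,\dots,k+\ell-1$ are exact integrators, and their initial states agree. Since $M_{k+\ell}\le e^\ell$ and $M_{k+1}\le e^\alpha$,
$$|\hat\xi_k(t)-\xi_k(t)|\le2e^\ell t^\ell/\ell!,\qquad\hat\xi_k(t)\ge y-e^\alpha t.$$

Put $i=k-p-1\ge1$, $T=8p+1$ and $N=\ell+p+1$. Integrating $p+1$ times, and using $(8p)^p/p!\ge8^p$, gives
$$
\begin{aligned}
\hat\xi_i(T)-\xi_i(T)&=\bar\delta\int_0^\tau\frac{(T-t)^p}{p!}\hat\xi_k\,dt+\int_0^T\frac{(T-t)^p}{p!}(\hat\xi_k-\xi_k)\,dt\\
&\ge\tfrac12\bar\delta\,8^py^2e^{-\alpha}-2e^\ell\,\frac{T^N}{N!}.
\end{aligned}
$$
Because $N\ge e^2T$, we have $T^N/N!\le(eT/N)^N\le e^{-N}$. The subtracted term is thus at most $2$. The left-hand side is at most $2e^{\alpha(p+1)^2}$. Letting $y\to1$,
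$$\bar\delta\,8^p\le8e^{\alpha(1+(p+1)^2)}\le8e^{p/14}.$$
Since $8e^{-1/14}>e$, this implies $\bar\delta e^p<8$, contrary to the choice of $p$. ∎

*3) A maximum principle.* For $m<\ell$, the claim follows from (19) by enlarging $A$. Let $m\ge\ell$.

Apply (18) with $i=1$ and $l=\ell+1$. Taking $k=2$ and $T=2C_\ell$ bounds $M_{\ell+1}$ below by a positive constant depending only on $\ell$. Taking $T=1$ then gives $Q\ge1$, depending only on $\ell$, with
$$\max\{1,M_1,\dots,M_\ell\}\le QM_{\ell+1}.$$

Put $B=\ln(2Q)+\alpha(\ell+1)^2$, and let $k$ maximize
$$Z_k=M_ke^{Bk-\alpha k^2},\qquad1\le k\le m+1.$$
The number $Z_{\ell+1}=2QM_{\ell+1}e^{B\ell}$ exceeds $1,Z_1,\dots,Z_\ell$. Hence $k>\ell$ and $Z_k>1$.

If $k\le m+1-\ell$, maximality gives (20) with $\omega=e^{2\alpha k-B}$, contradicting Lemma 2. Thus $k\ge m+2-\ell$, and
$$M_k\ge\exp\big(\alpha(m+2-\ell)^2-B(m+1)\big).$$

If $k=m+1$, then $M_k=U$. Otherwise, maximality gives $M_{k-1}\le e^BM_k$. Applying (18) with $i=k-1$, $l=m+1$ and $T=2C_\ell e^B$ then yields $M_k\le2C_\ell T^\ell U$.

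In both cases $\ln U\ge\alpha m^2-Am$, with $A$ depending only on $\bar\delta$. Undoing the scaling completes the proof. ∎

**Remark 3.** The $m^2$ term in the lower bound uses gain errors that vary in time. Theorem 2 and the upper bound cover such errors, whereas [3] considers errors that depend only on the state. We do not claim this term for that smaller class. The order $\epsilon^{1-m}$ is already forced by a constant disturbance, as (19) shows.

## VI. Conclusion

Under Assumptions 1 and 2, a nested static controller avoids any closed set exactly, from every initial state with a safe output, and its tracking laws do not depend on the set. For integrator chains with time-varying uncertainty and zero initial tracking error, the same structure attains the optimal order of peak input. The power of the margin is exact, and the coefficient of $m^2$ in the exponent is determined up to absolute constants.

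The results are theoretical, and the constants have not been optimized. Inside the $\epsilon$-layer, the law (6) is not claimed to be the smallest possible correction of the nominal command, and it may create equilibria. It remains open whether the factor $n$ in Theorems 1 and 3 is necessary.
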